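# A Short Proof That Functionally Compatible Conditionals Give a Positive Recurrent Gibbs Chain Exactly When They Are Compatible

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hobert and Casella showed that the Gibbs Markov chain built from continuous, strictly positive, functionally compatible conditional densities is positive recurrent if and only if the conditionals are compatible. Their proof rests on the general theory of invariant measures for irreducible chains. We give a proof that uses only elementary integration and the Markov property. Both directions follow from one two-line lemma, applied once to the excess of a stationary density over a multiple of the generating function, and once to the probability of never visiting a set. Continuity is not needed, the coordinates may range over arbitrary σ-finite measure spaces, and the recurrence obtained is Harris recurrence. A separate section treats null Feller chains on Borel subsets of Euclidean space. There a classical argument shows that averages of bounded nonnegative functions which are small off compact sets tend to zero almost surely.

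*Key words and phrases.* Compatible Conditional Densities, Gibbs Sampler, Harris Recurrence, Improper Posteriors, Null Markov Chains

## 1. Introduction

Let $f_1(x_1|x_2)$ and $f_2(x_2|x_1)$ be positive functions, each a probability density in its first argument. Drawing from them in turn produces a Markov chain, whether or not they are the conditionals of a joint density. If they are, they are called *compatible* (Arnold and Press 1989). Hobert and Casella (1995) call them *functionally compatible* if they are the conditionals of a function $g$ whose total integral is allowed to be infinite.

**Example 1** (Casella and George 1992). On the positive quadrant, take $f_1(x_1|x_2)=x_2e^{-x_1x_2}$ and $f_2(x_2|x_1)=x_1e^{-x_1x_2}$. Normalizing $g(x_1,x_2)=e^{-x_1x_2}$ in one variable at a time gives $f_1$ and $f_2$. The total integral of $g$ is $\int_0^\infty dx_1/x_1=\infty$.

The main result of Hobert and Casella, their Theorem 4, concerns any finite set of continuous, strictly positive, functionally compatible conditionals. It states that the associated chain is positive recurrent if and only if the conditionals are compatible. A direct computation shows that $g$ is the density of an invariant measure. The difficulty is to show that, when this measure is infinite, there cannot also be a finite one. For this they appeal to Chapter 10 of Meyn and Tweedie (1993), where uniqueness of the invariant measure is reached through recurrence theory, small sets and the splitting construction. Román and Hobert (2012) make the same appeal. The original proof also needs a formula of Besag (1974) to identify $g$ with the joint density in the compatible case.

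We use the following argument instead. Suppose that $h$ is a stationary probability density and that $c>0$ is small. The excess $(h-cg)^+$ is nonzero, and its mass is finite *even if that of $g$ is not*. One step of the chain cannot decrease the excess at any point and cannot change its mass, so the excess is itself stationary. But one step spreads any mass over the whole space. Hence $cg<h$ almost everywhere, and $g$ is integrable. The same reasoning, applied to the probability of avoiding a set, proves recurrence.

The ideas behind this argument are classical. The positive part of an integrable fixed point of a Markov operator is again a fixed point (Lasota and Mackey 1994, Section 3.1), and Attali (2026, Corollary 12) uses this device to prove uniqueness of an invariant probability measure. Our recurrence argument is a form of Poincaré's. Harris recurrence for irreducible chains with a transition density and a stationary distribution is known from Tierney (1994), and Asmussen and Glynn (2011) give a short proof based on the ergodic theorem. Forré (2026) gives a direct proof of convergence to an invariant probability measure, which covers the Gibbs sampler with a proper, positive target.

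The uniqueness and convergence results just quoted concern probability measures, so a further step is needed to exclude an infinite invariant measure. That step can be taken from a convergence theorem, or from the theory of conservative operators (Foguel 1969), but one must then prove these first. Our contribution is to observe that the positive-part device needs only one of its two fixed points to be integrable, and that a single lemma then proves the whole theorem.

Section 2 gives the definitions. Sections 3.1 and 3.2 contain the complete proof, which uses none of the results cited above. Section 3.3 is independent of that proof and recovers Hobert and Casella's theorem on averages along null chains. Section 4 applies the results to an improper posterior.

## 2. Compatible and Functionally Compatible Densities

Let $(A_i,\mathcal B_i,\mu_i)$, $i=1,\ldots,m$, be σ-finite measure spaces with product $(A,\mathcal B,\mu)$. For $x\in A$, write $x_{-i}$ for $x$ with its $i$th coordinate removed. All sets and functions are taken to be measurable, and "a.e." refers to $\mu$. We are given functions $f_i(x_i|x_{-i})$ from $A$ to $(0,\infty)$ such that

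$$\int_{A_i}f_i(x_i|x_{-i})\,\mu_i(dx_i)=1\qquad\text{for every }x_{-i}.$$

**Definition 1.** A function $g:A\to(0,\infty)$ *generates* $f_1,\ldots,f_m$ if, for every $x\in A$ and every $i$,

$$g(x)=f_i(x_i|x_{-i})\int_{A_i}g(x_1,\ldots,x_{i-1},s,x_{i+1},\ldots,x_m)\,\mu_i(ds).\tag{2.1}$$

The $f_i$ are *functionally compatible* if some function generates them, and *compatible* if some probability density generates them.

These are the definitions of Hobert and Casella with the denominators cleared. In their setting the $A_i$ are Euclidean, each $\mu_i$ is Lebesgue or counting measure, and strict positivity of the $f_i$ is the assumption of fixed support sets.

## 3. The Gibbs Chain

### 3.1. Construction

Updating the coordinates in the order $1,\ldots,m$ defines a Markov chain $\Phi=(\Phi_0,\Phi_1,\ldots)$ with transition density

$$k(x,y)=\prod_{i=1}^m f_i(y_i|y_1,\ldots,y_{i-1},x_{i+1},\ldots,x_m)>0.\tag{3.1}$$

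Integrating out $y_m,\ldots,y_1$, in that order, gives $\int k(x,y)\,\mu(dy)=1$. Write $\mathbf P_x$ for the law of the chain started at $x$. For $v:A\to[0,\infty]$, put

$$Tv(y)=\int v(x)k(x,y)\,\mu(dx),\qquad Pv(x)=\int k(x,y)v(y)\,\mu(dy).$$

Thus $T$ moves a density forward one step, and $P$ takes an expectation one step ahead. By Tonelli's theorem, for nonnegative $v$ and $w$,

$$\int (Tv)\,w\,d\mu=\int v\,(Pw)\,d\mu,\qquad\text{and in particular}\quad\int Tv\,d\mu=\int v\,d\mu.\tag{3.2}$$

We use the standard terminology. A measure $\nu$ is *invariant* if $\nu(S)=\int\mathbf P_x(\Phi_1\in S)\,\nu(dx)$ for all $S\in\mathcal B$. The chain, which is $\mu$-irreducible because $k>0$, is *positive* if it has an invariant probability measure and *null* otherwise. It is *recurrent* if, from every starting point, each set $V$ with $\mu(V)>0$ receives an infinite expected number of visits. It is *Harris recurrent* if the number of visits is in fact infinite with probability one. *Positive recurrent* means positive and recurrent.

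### 3.2. Positive Recurrence Is Equivalent to Compatibility

The first lemma is the usual invariance computation (Theorem 3 of Hobert and Casella).

**Lemma 1.** *If $g$ generates $f_1,\ldots,f_m$, then $Tg=g$.*

*Proof.* In $\int g(x)k(x,y)\,\mu(dx)$, integrate out $x_1,\ldots,x_m$ in that order. Factors $i,\ldots,m$ of (3.1) do not involve $x_i$. By (2.1), the $i$th integration therefore absorbs the $i$th factor and turns $g(y_1,\ldots,y_{i-1},x_i,\ldots,x_m)$ into $g(y_1,\ldots,y_i,x_{i+1},\ldots,x_m)$. After $m$ integrations, $g(y)$ remains. □

**Lemma 2.** *Let $K$ be either $T$ or $P$, and let $\lambda$ be a measure with the same null sets as $\mu$. If $0\le u\le Ku$ and $\int Ku\,d\lambda=\int u\,d\lambda<\infty$, then either $u=0$ a.e. or $u>0$ a.e.*

*Proof.* The hypotheses force $u=Ku$ a.e. Unless $u=0$ a.e., we have $Ku>0$ everywhere, because $k>0$. □

**Theorem 1.** *Let $f_1,\ldots,f_m$ be strictly positive conditional densities as in Section 2, and suppose that $g$ generates them. The following are equivalent:*

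*(a) $\Phi$ has an invariant probability measure;*

*(b) $\int g\,d\mu<\infty$;*

*(c) $f_1,\ldots,f_m$ are compatible;*

*(d) $\Phi$ is positive and Harris recurrent.*

*In particular, $\Phi$ is positive recurrent if and only if $f_1,\ldots,f_m$ are compatible.*

*Proof.* (a) ⇒ (b). Let $\nu$ be an invariant probability measure. By invariance, $\nu$ has the density $h(y)=\int k(x,y)\,\nu(dx)$, and so $Th=h$. Since $g$ is finite and $\int h\,d\mu=1$, we can choose $c>0$ so small that

$$u=(h-cg)^+$$

is not a.e. zero. Applying $T$ to $h\le u+cg$ and using Lemma 1 gives $h\le Tu+cg$. As $Tu\ge0$, it follows that $u\le Tu$. Also, by (3.2),

$$\int Tu\,d\mu=\int u\,d\mu\le\int h\,d\mu=1.$$

Lemma 2 gives $u>0$ a.e. That is, $cg<h$ a.e., and so $\int g\,d\mu\le1/c$.

(b) ⇒ (c). Divide $g$ by its integral.

(c) ⇒ (d). Let $f$ be a probability density that generates the conditionals. By Lemma 1, $Tf=f$, so $d\lambda=f\,d\mu$ is an invariant probability measure. Given $V$ with $\mu(V)>0$, put

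$$u(x)=\mathbf P_x(\Phi_n\notin V\text{ for all }n\ge0).$$

By the Markov property, $u=I_{V^c}\,Pu\le Pu$, where $I$ denotes an indicator. By (3.2), $\int Pu\,d\lambda=\int u\,d\lambda\le1$. Since $u$ vanishes on $V$, Lemma 2 gives $u=0$ a.e. Then $Pu=0$ everywhere, and hence $u=0$ everywhere. For every $x$ and $N$, the probability of avoiding $V$ from time $N$ onward is therefore $P^Nu(x)=0$. So $V$ is visited infinitely often, almost surely.

Finally, (d) implies positive recurrence, which implies (a). □

This proves Theorem 4 of Hobert and Casella without its continuity assumption. The equivalence of (b) and (c) is their Theorem 2, which here is a consequence of the proof rather than an ingredient.

**Example 1 cont.** Since $e^{-x_1x_2}$ is not integrable, the exponential conditionals are not compatible and their chain is null.

### 3.3. Averages Along Null Chains

Theorem 5 of Hobert and Casella says that certain averages along an irreducible, aperiodic, null Feller chain have lower limit zero. Its proof also draws on Meyn and Tweedie (1993). An argument going back to Breiman (1960), combined with vague limits as in Meyn and Tweedie (1993, Section 12.1), gives a full limit without irreducibility or aperiodicity. We include it for completeness and claim no novelty for it. It uses Helly's selection theorem and the fact that averages of uniformly bounded martingale differences tend to zero almost surely.

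**Theorem 2.** *Let $\Gamma$ be a Markov chain on a Borel set $A\subseteq\Re^d$, with transition function $R$ and no invariant probability measure. Assume that $R(\cdot,S)$ is lower semi-continuous for every relatively open $S\subseteq A$. Let $t:A\to[0,\infty)$ be bounded, and suppose that for each $\epsilon>0$ there is a compact $C\subseteq A$ with $t\le\epsilon$ off $C$. Then, from every starting point,*

$$\lim_{n\to\infty}\frac1n\sum_{i=1}^n t(\Gamma_i)=0\quad a.s.$$

*Proof.* Let $L_n=n^{-1}\sum_{i=1}^n\delta_{\Gamma_i}$, and write $L_n(\varphi)$ for $\int\varphi\,dL_n$. If $\varphi$ is continuous on $\Re^d$ with compact support, the variables $\varphi(\Gamma_{i+1})-R\varphi(\Gamma_i)$ are bounded martingale differences. Hence

$$L_n(\varphi)-L_n(R\varphi)\to0\quad\text{a.s.}\tag{3.3}$$

These functions form a separable space in the supremum norm, so almost every path satisfies (3.3) for all of them at once. Fix such a path. It suffices to show that $L_n(C)\to0$ for every compact $C\subseteq A$.

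Pass to a subsequence along which $L_n(C)$ tends to its upper limit and $L_n$ converges vaguely to a finite measure $\lambda$ on $\Re^d$. Along it, $\lim L_n(C)\le\lambda(C)$, and $\lambda(U)\le\liminf L_n(U)$ for every open $U$. Let $\nu$ be the restriction of $\lambda$ to $A$.

Take $\varphi\ge0$ as above. By Fatou's lemma, $R\varphi=\int_0^\infty R(\cdot,A\cap\{\varphi>s\})\,ds$ is lower semi-continuous on $A$. Thus $\{R\varphi>s\}=A\cap U_s$ with $U_s$ open in $\Re^d$, and

$$\nu\{R\varphi>s\}\le\lambda(U_s)\le\liminf L_n\{R\varphi>s\}.$$

Integrating over $s>0$, and using Fatou's lemma and (3.3), gives

$$\nu(R\varphi)\le\liminf L_n(R\varphi)=\lambda(\varphi).$$

Therefore $\nu R\le\lambda$, and since $\nu R$ is carried by $A$, we have $\nu R\le\nu$. These two measures have the same finite mass, so they are equal. There is no invariant probability measure, so $\nu=0$. Hence $\lambda(C)=0$, as required. □

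When the $A_i$ are Borel subsets of Euclidean spaces and the $f_i$ are continuous, Fatou's lemma shows that $\Phi$ satisfies the semi-continuity hypothesis.

## 4. An Application to Improper Posteriors

Let $g$ be the product of a likelihood and a possibly improper prior. Suppose that $g$ is positive and finite on a product space, and that its integral in each single coordinate is always finite. Then $g$ generates the conditionals used by the Gibbs sampler. By Theorem 1, the sampler is positive recurrent exactly when the posterior is proper.

As an illustration, take the one-way model studied by Hobert and Casella. Here $y_{ij}\sim\mathrm N(\beta+b_i,\sigma_\epsilon^2)$ and $b_i\sim\mathrm N(0,\sigma^2)$ for $i\le r$ and $j\le J$, and the prior density is $1/(\sigma^2\sigma_\epsilon^2)$. Assume that the within-group sum of squares is positive. Let each $b_i$ range over $\Re\setminus\{0\}$, so that the conditional of $\sigma^2$ is always defined. With $Q=\sum_{i,j}(y_{ij}-\beta-b_i)^2$,

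$$g=(\sigma_\epsilon^2)^{-rJ/2-1}e^{-Q/(2\sigma_\epsilon^2)}\,(\sigma^2)^{-r/2-1}e^{-\|b\|^2/(2\sigma^2)}.$$

The conditionals are normal or inverted gamma, and they are continuous and positive.

Integrating out $\sigma^2$ produces a multiple of $\|b\|^{-r}$, which is not integrable near the origin of $\Re^r$. The remaining factors are bounded away from zero when $\|b\|\le1$, $|\beta|\le1$ and $1\le\sigma_\epsilon^2\le2$. The posterior is therefore improper, as Hill (1965) found. By Theorem 1 the chain is null. By Theorem 2, the fraction of time it spends in any compact subset of its state space tends to zero almost surely.

## 5. Concluding Remarks

Lemma 1 is the only place where the chain's Gibbs structure matters. The implication (a) ⇒ (b) holds for any strictly positive transition density and any positive, finite $g$ with $Tg\le g$. The proof also gives uniqueness. It shows that each set $\{h>cg\}$ is null or has null complement, so $h/g$ is a.e. constant.

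Functional compatibility cannot be dropped from Theorem 1. On a finite space, any strictly positive conditionals give a positive recurrent chain, whether or not they are compatible. Like the original theorem, Theorem 1 assumes fixed support sets, and it does not decide whether a null chain is transient or recurrent.
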